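# A CHEAPEST ROUTE PROOF OF FINITENESS FOR THE NETWORK AUGMENTING PATH BASIS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the theorem of Cunningham and of Barr, Elam, Glover, and Klingman that the network simplex method is finite when it starts from a network augmenting path (strongly feasible) basis and always removes the last blocking arc. The data may be real, the capacities are positive or infinite, and any profitable arc may enter. The proof rests on one observation: a pivot gives every node its cheapest usable path to the root within the old tree and the incoming arc. Because these paths are usable, the basis structure is preserved. Because they are cheapest, the method cannot cycle. Neither potential updates nor perturbation are needed.

## 1. INTRODUCTION

In this paper, a simpler proof is given for the main theorem of Barr, Elam, Glover, and Klingman [3, Theorem 4]: their network augmenting path (NAP) algorithm for capacitated transshipment problems is finite for every choice of incoming arcs. The result was first published by Cunningham [6], who called the bases strongly feasible. The basis structure, the rule for the outgoing arc, and the idea of measuring progress by monotone node values are all found in his paper. The assignment case was treated independently in [4].

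Two kinds of proof are in common use. The direct proof [2, 3, 5, 6] first checks that a pivot preserves the basis structure. It then determines on which side of the incoming arc a degenerate pivot cuts the tree, which subtree moves, and in which direction the potentials of that subtree change. The second proof identifies the algorithm with the lexicographic simplex method, or with the ordinary method applied to a perturbed problem. It is given by Orlin [10]; see also [1].

The present proof instead shows that the rule for the outgoing arc solves a very small shortest path problem, in which each node chooses between at most two paths. This approach has the following properties:

(1) One lemma yields both preservation of the basis structure and finiteness.

(2) The position of the outgoing arc relative to the incoming arc is never examined.

(3) No subtree, potential update, or auxiliary problem has to be analyzed.

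The proof consists of Remark 1, Lemma 1, and the short deductions in Theorems 2 and 3. For completeness, the starting basis theorem of [3] is proved in Section 3. Section 5 compares the argument with its predecessors.

## 2. BACKGROUND

For a finite directed network with node set $N$ and arc set $A$, the *capacitated transshipment problem* is:

$$\text{Minimize}\quad \sum_{a\in A}c_a x_a \tag{1}$$

$$\text{Subject to:}\quad \sum_{a\text{ into }k}x_a-\sum_{a\text{ out of }k}x_a=b_k,\quad k\in N \tag{2}$$

$$0\le x_a\le u_a,\quad a\in A. \tag{3}$$

The costs and requirements are real, and $0<u_a\le\infty$. Arcs of capacity zero carry no flow and are deleted beforehand, as is tacitly assumed in [3].

### Bases, Routes, and Open Paths

A *basis* $(x,T)$ consists of a feasible flow $x$ and a spanning tree $T$ such that every arc outside $T$ is at one of its bounds. The flows outside $T$ determine those on $T$, so there are finitely many bases. One node is fixed as the *root*. The *route* of a node is the path in $T$ from that node to the root.

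A path repeats no node, but it may cross an arc in either direction.

- Crossing arc $a$ along its direction costs $c_a$, and the crossing is *open* if $x_a<u_a$.
- Crossing arc $a$ against its direction costs $-c_a$, and the crossing is *open* if $x_a>0$.

The cost of a path is the sum of the costs of its crossings. A path is open if all its crossings are open, that is, if more flow can be sent along it. A crossing or path that is not open is *closed*.

### The Basis Exchange

An arc $e\notin T$ forms a unique loop $C$ with $T$. The *forward* direction around $C$ is the one in which sending flow moves $x_e$ away from its bound. Since $u_e>0$, the forward crossing of $e$ is open.

The arc $e$ is *profitable* if the cost $c(C)$ of going once forward around the loop is negative. This is the usual reduced cost test, because node potentials cancel around a loop and basic arcs have zero reduced cost.

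A *pivot* on a profitable arc $e$ sends the largest feasible amount $\theta\ge0$ forward around $C$. If there is no largest amount, the problem is unbounded. Otherwise the result is a flow $x'$, and the objective changes by $\theta\,c(C)$. The *blocking arcs* are the loop arcs whose forward crossings are closed at $x'$. One blocking arc $f$ is removed, which gives the basis $(x',T')$ with $T'=T+e-f$. The case $f=e$ is allowed.

Let $z$ be the node of $C$ nearest the root in $T$. The loop arcs are ordered by going forward around $C$ from $z$, and the term *last blocking arc* refers to this order.

**Remark 1:** In $T+e$, each node has either one path to the root, which uses no loop arc, or exactly two. In the second case the paths agree off the loop. From some loop node to $z$, one runs forward and the other backward, so each loop arc lies on exactly one of them. The forward path is strictly cheaper.

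*Proof:* Deleting the loop arcs leaves one tree attached at each loop node, and the root is in the tree attached at $z$. A node of that tree has only one path. A node of the tree attached at $w\ne z$ must go to $w$, around one side of the loop to $z$, and on to the root. The cost of the forward side minus the cost of the backward side is $c(C)<0$. ∎

## 3. NAP BASIS DEFINITION AND CONSTRUCTION

### NAP Basis Structure

A basis is a *NAP basis* if every route is open. This restates the definition in [3], where a basic arc is said to have positive forward leeway when its crossing toward the root is open.

### Obtaining a Starting Basis

Given any basis with flow $x$, let $F$ be the spanning forest of arcs with $0<x_a<u_a$. Extend $F$ to a spanning tree by adding arcs that are at a bound, artificial arcs with zero flow being allowed. Each added arc is open in exactly one direction. It is called an *exit* of the component of $F$ that it leaves in this direction. The extension is required to give each component at most one exit.

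Such an extension always exists. For example, choose a node and direct an artificial arc to it from every other component.

The two-stage procedure of [3] also meets the requirement. In that procedure an added arc must leave from a node without a predecessor, and all nodes of that component then receive predecessors. For the same reason, the root it finally chooses lies in a component without an exit. The following result therefore contains Theorem 1 of [3].

**Theorem 1:** In any such extension, exactly one component of $F$ has no exit. The tree, rooted anywhere in that component, forms a NAP basis with the flow $x$.

*Proof:* All arcs outside the tree are at their bounds, so it forms a basis with $x$. There is one exit fewer than there are components, so exactly one component has none. Following exits from component to component cannot produce a cycle in a tree, and so must lead to that component. Hence every route crosses added arcs only in their open direction. Its other arcs belong to $F$ and are open in both directions. ∎

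## 4. THE CHEAPEST ROUTE PROPERTY AND THE NAP ALGORITHM

The following lemma describes what removing the last blocking arc accomplishes: each node goes forward if it can, and backward otherwise.

**Lemma 1:** Suppose that a pivot from a NAP basis $(x,T)$ brings in a profitable arc $e$ and removes the last blocking arc $f$, giving $(x',T')$. Then the new route of every node is the unique cheapest of its paths to the root in $T+e$ that are open at $x'$.

*Proof:* Off the loop, the paths of a node agree with its old route, and no flow changes there. These portions are therefore open, which settles the nodes with only one path.

Consider a node with two paths. At least one is open at $x'$: the backward path if $\theta>0$, since the flow just sent can be returned, and the old route if $\theta=0$. The new route is whichever path avoids $f$.

- If $f$ is on the backward path, the new route is the forward path. It is the cheaper of the two, and it is open because its loop arcs come after the last blocking arc.
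- If $f$ is on the forward path, that path is closed. The new route must then be the only open path. ∎

For an illustration, take root 1 and basic arcs $(2,1)$, $(3,2)$, $(4,1)$, each with cost 1 and flow 0. Let $(3,4)$ enter with cost 0 and flow 0. The loop $1,2,3,4,1$ has cost $-1$. Both $(2,1)$ and $(3,2)$ block, and $(3,2)$ is last. Node 3 exchanges its route $3,2,1$ of cost 2 for the route $3,4,1$ of cost 1. Node 2 keeps its route because its cheaper path $2,3,4,1$ is closed.

**Theorem 2:** A pivot from a NAP basis, with the root held fixed, gives a NAP basis if and only if it removes the last blocking arc.

*Proof:* If the last blocking arc is removed, all routes are open by Lemma 1. If an earlier one is removed, the loop node just before the last blocking arc loses its backward path. Its route then crosses that blocking arc forward and is closed. ∎

This is Theorem 3 of [3]. In the notation used there, the loop descends from $z$ to $p$, crosses the incoming arc to $q$, and ascends to $z$. The last blocking arc is thus the highest one on the $z$-$q$-$p$ path when that path has one, and otherwise the lowest one on the $z$-$p$ path.

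### The NAP Algorithm

The steps of the algorithm are as follows:

(1) Begin with a NAP basis, and keep its root fixed throughout.

(2) Choose any profitable arc. If there is none, stop.

(3) If the loop admits unlimited flow, stop. Otherwise pivot, removing the last blocking arc, and return to (2).

Any artificial arcs are regarded as part of the network, with the costs assigned to them.

**Theorem 3:** From any starting NAP basis, and for every choice of profitable incoming arcs, the NAP algorithm stops after finitely many pivots. It ends with an optimal flow or with a loop showing that the problem is unbounded.

*Proof:* By Lemma 1, every basis visited is a NAP basis. A pivot with $\theta>0$ lowers the objective. A pivot with $\theta=0$ leaves the flow unchanged, so the old routes remain open, and by Lemma 1 every route that changes becomes strictly cheaper. Some route does change, since the incoming arc is still open forward and therefore stays in the tree.

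A sequence of pivots returning to the same basis would have $\theta=0$ throughout. Some node would then finish with a cheaper route than it began with, which is impossible. Thus no basis repeats, and the algorithm stops.

The meaning of the two stopping conditions is standard. A stop in step (3) exhibits a negative cost loop of unlimited capacity. At a stop in step (2), let $y$ be any feasible flow. Starting from $x$, send $|y_e-x_e|$ units forward around the loop of each nonbasic arc $e$. The result satisfies equation (2) and agrees with $y$ outside the tree, so it equals $y$. None of these loops has negative cost, so $y$ costs at least as much as $x$. ∎

## 5. COMPARATIVE CONSIDERATIONS

The finiteness proof in [3] depends on two further statements: Theorem 2 of that paper, on the location of degeneracy, and Lemma 2, on changes in the potentials. Neither was used above, but both are easily recovered.

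For the first, the incoming arc and the path from $q$ to $z$ are open forward before the pivot. When $\theta=0$, all blocking arcs therefore lie on the $z$-$p$ path.

For the second, take reduced costs $c_{ij}+\pi_i-\pi_j$ and root potential zero, so that $\pi_v$ is minus the cost of the route of $v$. The routes that change belong to the nodes attached to the loop between $e$ and $f$. By Remark 1, their potentials rise by $|c(C)|$ if $f$ precedes $e$, and fall by that amount if $f$ follows $e$. Nothing changes if $f=e$. (The two directions are interchanged in the printed statement in [3], which does not affect its conclusion.)

Table I lists the steps needed to obtain both preservation of the structure and finiteness. The direct proof is counted in its streamlined textbook form [2, Section 11.6], whose preservation argument is also written out in [9, proof of Lemma 5].

**Table I. Steps Required by Each Proof**

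| Step | Direct | Perturbation | Present |
|---|---|---|---|
| Locate degenerate blocking arcs relative to the incoming arc | Yes | No | No |
| Identify the moving subtree and the sign of its potential change | Yes | No | No |
| Analyze the pivot once for preservation and again for progress | Yes | No | No |
| Construct a nondegenerate problem whose feasible bases are the NAP bases | No | Yes | No |
| Match the pivots of that problem with the last blocking arc rule | No | Yes | No |
| Choose the cheaper open path of two | No | No | Yes |

Several ingredients are shared with earlier work. The direct proof also uses the facts that a positive flow change opens the loop backward and that the arcs after the last blocking arc are open forward. Route costs are, up to sign, the potentials whose monotonicity Cunningham established. The connection between network simplex pivots and shortest path label correction is also well known [7, 8, 10].

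The contribution claimed here is the characterization of the pivot in Lemma 1 and the proof built on it. I have not found this argument in earlier work. The earlier proofs are already elementary, so the gain is the removal of the steps shown in the table. Once the new routes are known to be the cheapest open ones, a degenerate pivot improves on the old routes simply because they were among the candidates.
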